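\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Affinity Threshold for Subspace Clustering\\ with Ensembles of $K$-Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble $K$-subspaces (EKSS) groups points near a union of subspaces by recording how often randomly initialized runs of $K$-subspaces place two points together. Lipor, Hong, Tan and Balzano proved that its basic form, EKSS-0, clusters $N$ noiseless points correctly if the subspace affinity $\kappa$ is at most $1/(15\log N)$. Their theorem needs a number of points exponential in the subspace dimension $d$, and it leaves the ensemble size unquantified. We show that, for balanced clusters of $n$ points and $d\gtrsim\log^3N$, the same algorithm is exactly correct up to $\kappa^2=\log n/\log N-o(1)$, using $O(d^2\log N)$ base clusterings. For a bounded number of subspaces this covers every fixed affinity below one, with a number of points that need not grow with $d$. The result extends to Gaussian noise. The threshold is sharp for sparsely thresholded affinity matrices. Above it there are arrangements in which almost no point keeps a neighbor from its own subspace, and in which no method can recover the clusters from the infinite-ensemble thresholded matrix. We also show that the usual ``no false connections'' property has its own threshold, at exactly half this value.
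\end{abstract}

\section{Introduction}

Images of faces, trajectories of moving objects and handwritten digits are often modeled as lying near a union of low-dimensional subspaces, one per class. Subspace clustering asks for the classes, given only the points. Among the simplest methods are the geometric ones, which link each point to a few others at a small angle and apply spectral clustering to the resulting graph. Thresholded subspace clustering (TSC) \cite{HB} computes the angles directly. Ensemble $K$-subspaces (EKSS) \cite{LHTB} obtains its graph by voting among random runs of the $K$-subspaces (KSS) algorithm \cite{BM}.

The guarantees for both methods are proved by showing that the graph has \emph{no false connections} (NFC), meaning no edge between different subspaces, and that each class is connected. The resulting theorems require nearly orthogonal subspaces and exponentially many points. With noise they give NFC only. For EKSS, the number of runs also depends on a function that was known only to be increasing.

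We determine how large the affinity can be for EKSS-0, the version of EKSS analyzed in \cite{LHTB}. Our first contribution is a recovery guarantee that tolerates false connections and applies to any affinity matrix that orders angles accurately enough. Let $\kappa$ be the largest affinity between two subspaces, and let $\beta=\log n/\log N$, where each subspace holds about $n$ of the $N$ points. For sparse graphs and subspace dimension $d\gtrsim\log^3N$, we find three regimes as $N\to\infty$.
\begin{itemize}
\item If $\kappa^2<\beta/2$, there are no false connections and the clustering is correct.
\item If $\beta/2<\kappa^2<\beta$, false connections occur for some arrangements, but the clustering is correct for all of them.
\item If $\kappa^2>\beta$, then for some arrangements the graph no longer determines the clusters.
\end{itemize}
With noise, the boundary at $\beta$ applies to an explicit effective affinity. We also give a guarantee for every dimension $d\geq2$, which contains the bounded-affinity theorem of \cite{LHTB} and removes its exponential sample requirement.

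Our second contribution is to compute the leading term of the co-clustering probability of EKSS-0, for every number and dimension of candidate subspaces. It follows that $O(d^2\log N)$ runs are enough to reach the threshold.

Section~\ref{sec:related} gives the model and earlier work, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the results, the main one being Theorem~\ref{thm:main}. Section~\ref{sec:conc} concludes, and the Appendix contains all proofs.

\section{Problem Formulation \& Related Work}\label{sec:related}

We use the semi-random model \cite{SC}. Fix $K\geq2$ subspaces $\mathcal S_k\subset\R^D$ with dimensions $d_k$ and orthonormal bases $U_k$. Fix also a partition of $[N]$ into clusters $I_k$ of sizes $N_k$. The data are
\[
x_i=U_ka_i+e_i\quad(i\in I_k),\qquad a_i\sim\operatorname{Unif}(\Sp^{d_k-1}),\qquad e_i\sim\mathcal N\big(0,\tfrac{\sigma^2}{D}I_D\big),
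\]
with all $a_i,e_i$ independent. A clustering is \emph{correct} if it equals $\{I_1,\dots,I_K\}$. Throughout,
\[
n=N_{\min},\qquad \rho=\frac{N_{\max}}{N_{\min}},\qquad d=d_{\min},\qquad L=\log N,\qquad c_{ij}=\frac{|\ip{x_i}{x_j}|}{\|x_i\|\|x_j\|}.
\]
The largest affinity, the noise level and the \emph{effective affinity} $\kappa_\sigma$ are defined by
\begin{equation}
\kappa=\max_{k\neq l}\frac{\|U_k^TU_l\|_F}{\sqrt{d_k\wedge d_l}},\qquad
\nu=(2\sigma^2+\sigma^4)\frac{d_{\max}}{D},\qquad
\kappa_\sigma^2=\frac{\kappa^2+\nu}{1+\nu}.
\end{equation}
We also put
\[
v=\frac{1+\nu}{(1+\sigma^2)^2d_{\max}},
\]
which is the typical size of $c_{ij}^2$ within a cluster of dimension $d_{\max}$. Without noise, $\kappa_\sigma=\kappa$ and $v=1/d_{\max}$.

\subsection{Subspace Clustering}

The result we improve is \cite[Theorem 5]{LHTB}, which extends the TSC guarantee of Heckel and B\"olcskei \cite{HB}. It states that EKSS-0, with $q$ neighbors per point and enough base clusterings, is correct with high probability if
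\begin{equation}\label{eq:old}
\sigma=0,\qquad \kappa\leq\frac1{15\log N},\qquad 12(24\pi)^{d_{\max}-1}\log N_{\max}\leq q<\frac n6 .
\end{equation}
For noisy data, \cite[Theorem 6]{LHTB} gives NFC under a condition that also forces $\nu=O(1/\log N)$.

Other algorithms are known to allow larger affinities on noiseless data. Sparse subspace clustering has NFC when $\kappa\lesssim\sqrt{\log(n/d)}/\log N$ \cite{SC}. Greedy subspace clustering is correct when $n\gtrsim d$ and $\kappa^2\lesssim\log n/(\log(dK)\log(dN))$ \cite{PCS}. The strongest comparable guarantee of correct clustering that we know is due to Wang, Liu, So and Balzano \cite{WLSB}, for KSS with a spectral initialization. It assumes $\sigma=0$, $n\gtrsim d\gtrsim\log^3N$ and $\kappa\leq1/2$, and its initialization further needs $\kappa\lesssim1/\sqrt{\log K}$. Algebraic methods \cite{VMS} need no affinity bound, but they rely on noiseless data and on many more points than dimensions. For noisy data, Liu, Wang and Balzano \cite{LWB} bound the error rate of a global minimizer of the KSS cost.

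The work closest to ours in method is that of Li and Gu \cite{LG}, who observed that spectral clustering does not need NFC. For two subspaces with $1-\kappa^2\gtrsim(\log N/d)^{1/4}$, they bound the error rate on a dense inner-product graph. This allows a closer pair of subspaces than we do, but their bound is at least of order $(\log N)/N$ and so does not give correct clustering. We adopt their combination of conditional independence and matrix concentration to prove expansion within a cluster.

Hu \cite{Hu} found the connectivity threshold of spherical random geometric graphs uniformly in the dimension. The connectivity step of our Theorem~\ref{thm:nfc} is a coarse form of the bridging argument in that paper. We write it out because we need a polynomially small failure probability.

\subsection{Consensus Clustering}

Evidence accumulation \cite{FJ} merges many base clusterings through their co-association matrix. General convergence rates in the number of base clusterings are given in \cite{Gen}. For EKSS-0, \cite[Lemma 3 and Theorem 3]{LHTB} state that the entries of this matrix concentrate around $f(c_{ij})$ for a strictly increasing $f$. No bound on the slope of $f$ is given there, and the slope determines the ensemble size. We obtain such a bound from an orthogonal expansion of the kind used to study noise stability \cite{OD}.

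\section{Ensemble $K$-Subspaces}\label{sec:alg}

We study EKSS-0 as defined in \cite{LHTB}. Its parameters are the number $\bar K\geq2$ and dimension $1\leq\bar d<D$ of the candidates, the ensemble size $B$, and the number of neighbors $q$.
\begin{enumerate}
\item For $b=1,\dots,B$, draw $\bar K$ independent uniformly random $\bar d$-dimensional subspaces. Assign each point to the one on which its projection is longest.
\item Let $A_{ij}$ be the fraction of rounds in which $x_i$ and $x_j$ are assigned together.
\item Form $Z$ by keeping the $q$ largest entries of each row of $A$, breaking ties arbitrarily. Put $\bar A=(Z+Z^T)/2$.
\item Apply spectral clustering \cite{NJW} to $\bar A$.
\end{enumerate}
Step 4 forms the $N\times K$ matrix of leading eigenvectors of $\mathcal D^{-1/2}\bar A\mathcal D^{-1/2}$, where $\mathcal D$ is the diagonal matrix of degrees. It scales the rows to unit length and runs Lloyd's $K$-means algorithm on them. For definiteness we use farthest-first seeding, so that each new seed is the row farthest from the previous seeds.

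Steps 3 and 4 can be applied to any symmetric nonnegative matrix $A$. Our proofs hold whether or not the diagonal takes part in Step 3. Taking $A_{ij}=\exp(-2\arccos c_{ij})$ and omitting the diagonal gives TSC.

\section{Recovery Guarantees}\label{sec:theory}

We first treat general affinity matrices and then show that EKSS-0 produces a suitable one. In all statements, $C$ is a sufficiently large absolute constant.

\subsection{Recovery Guarantees for General Affinity Matrices}

The entries kept in Step 3 depend only on the order within each row. This suggests the following definition.

\begin{definition}[Resolution]
A symmetric nonnegative matrix $A$ has \emph{resolution} $\Delta>0$ if, for all $i$ and all $j,j'\neq i$,
\[
c_{ij}^2\geq c_{ij'}^2+\Delta\quad\Longrightarrow\quad A_{ij}>A_{ij'} .
\]
\end{definition}

The TSC matrix has every positive resolution. If $|A_{ij}-f(c_{ij})|\leq\tau$ for a strictly increasing $f$, which is the angle preserving property of \cite{LHTB}, then $A$ has resolution $\Delta$ once $\tau$ is small enough.

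\begin{theorem}[Correct clustering despite false connections]\label{thm:general}
Let $w\in(0,1]$ and $\Lambda\geq Cw^{-3}\sqrt\rho\,\log N$. Suppose that $d\geq C\log^3N$ and
\begin{equation}\label{eq:cond}
\Lambda^2\leq q\leq\frac n\Lambda,\qquad
\kappa_\sigma^2\leq\frac{\log\big(n/(q\Lambda)\big)}{\log(N\Lambda/q)} .
\end{equation}
Then, with probability at least $1-1/N$, Steps 3 and 4 return the correct clustering for every matrix $A$ with entries in $[w,1]$ and resolution $v$.
\end{theorem}

The next theorem holds in all dimensions and also gives NFC. For independent uniform $a,a'\in\Sp^{d_k-1}$, define $s_k(b)$ by $\Prob\{|\ip a{a'}|\geq s_k(b)\}=bq/N_k$, and put
\[
\Delta_0=\min_k\min\big\{s_k(\tfrac14)^2-s_k(\tfrac12)^2,\ s_k(2)^2-s_k(3)^2\big\}>0 .
\]

\begin{theorem}[NFC and correct clustering in all dimensions]\label{thm:nfc}
Let $\sigma=0$, $d\geq2$ and $800\log N_{\max}\leq q<n/6$. Suppose that $h>0$ satisfies
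\begin{equation}\label{eq:nfc}
\kappa\sqrt{2h}+\min\{\kappa,d^{-1/2}\}\,h\leq\min_k\sqrt{d_k}\,s_k(3).
\end{equation}
Then, with probability at least $1-N^2e^{-h}-\sum_kN_k^{-2}$, every $A$ with resolution $\Delta_0$ yields NFC and the correct clustering. Condition \eqref{eq:nfc} holds in each of these cases:
\begin{enumerate}
\item[(a)] $\kappa\leq1/(7\log N)$, with $h=3L$;
\item[(b)] $N\to\infty$, $d/L\to\infty$, $q=N^{o(1)}$, $\log n/\log N\to\beta$ and $\limsup\kappa^2<\beta/2$, with $h=2L+\sqrt L$.
\end{enumerate}
If $q\geq800\log N$, the sum in the probability bound can be replaced by $1/N$.
\end{theorem}

Neither $\beta$ nor $\beta/2$ can be increased. To show this we use the \emph{isoclinic arrangement} $\mathcal S_k=\theta_k\otimes\R^d\subset\R^{Kd}$, where $\theta_1,\dots,\theta_K\in\R^K$ are unit vectors with all pairwise inner products equal to a fixed $\kappa\in(0,1)$. Every pair of these subspaces has affinity $\kappa$.

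\begin{theorem}[Sharpness]\label{thm:sharp}
Let $N=Kn\to\infty$, with all $N_k=n$ and all $d_k=d\geq C\log^3N$. Suppose that $\log n/\log N\to\beta\in(0,1]$, $q\to\infty$ and $q=N^{o(1)}$.
\begin{enumerate}
\item[(a)] Suppose all pairs of subspaces have the same affinity and $\lim\kappa_\sigma^2>\beta$. With probability $1-o(1)$, for every $A$ with resolution $v$, all but $o(N)$ points have no edge in $\bar A$ to another point of their own cluster.
\item[(b)] Take the isoclinic arrangement with $\sigma=0$ and $\kappa^2>\beta/2$. With probability $1-o(1)$, every $A$ with resolution $v$ yields a false connection.
\item[(c)] Take the isoclinic arrangement with $\sigma=0$, $\kappa^2>\beta$ and $d$ sufficiently large in terms of $N$. Let the partition into equal clusters be uniformly random, and let $A_{ij}=f(c_{ij})$ with $f$ strictly increasing. Then every estimator that sees only $\bar A$ is correct with probability $o(1)$.
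\end{enumerate}
\end{theorem}

\subsection{EKSS-0 Recovery Guarantees}

\begin{theorem}[Resolution of EKSS-0]\label{thm:res}
Suppose that
\begin{equation}\label{eq:B}
d\geq C(\log^3N+\bar K\log N),\qquad B\geq C\bar Kv^{-2}\log N .
\end{equation}
Then, with probability at least $1-1/N$, the matrix $A$ formed by EKSS-0 has resolution $v$ and entries in $[1/(4\bar K),1]$.
\end{theorem}

This rests on the following description of the co-clustering probability. The bounds are uniform in the candidate dimension.

\begin{lemma}[Slope of the co-clustering probability]\label{lem:f}
Let $D\geq10$. Let $f(s)$ be the probability that one round of EKSS-0 assigns together two unit vectors with absolute inner product $s$. There is an absolute constant $C_0$ such that, for $0\leq s'\leq s\leq1/2$,
\[
\Big|f(s)-\frac1{\bar K}\Big|\leq s^2+\frac1{D-1},\qquad
\big|f(s)-f(s')-\lambda(s^2-s'^2)\big|\leq C_0\Big(s^2+\frac1D\Big)(s^2-s'^2).
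\]
Here
\[
\lambda=\frac{\mu^2D}{(\bar K-1)(D-1)}\geq\frac1{60\bar K},
\]
and $\mu$ is the expected maximum of $\bar K$ independent $\operatorname{Beta}\big(\frac{\bar d}2,\frac{D-\bar d}2\big)$ variables, each standardized to mean zero and variance one.
\end{lemma}

Combining Theorems~\ref{thm:general} and~\ref{thm:res} gives our main result.

\begin{theorem}[EKSS-0 is correct up to the sharp threshold]\label{thm:main}
Let $\Lambda=C\bar K^3\sqrt\rho\,\log N$. Suppose that
\[
d\geq C(\log^3N+\bar K\log N),\qquad \Lambda^2\leq q\leq n/\Lambda,\qquad B\geq C\bar K(1+\sigma^2)^4d_{\max}^2\log N .
\]
If
\[
\frac{\kappa^2+\nu}{1+\nu}\leq\frac{\log\big(n/(q\Lambda)\big)}{\log(N\Lambda/q)},
\]
then EKSS-0 returns the correct clustering with probability at least $1-2/N$.
\end{theorem}

\subsection{Discussion of Results}

\emph{Affinity.} If $\rho$, $\bar K$ and $q$ are $N^{o(1)}$, the bound in Theorem~\ref{thm:main} is $\log n/\log N-o(1)$. For $K=n^\alpha$ equal clusters and no noise, every fixed $\kappa<(1+\alpha)^{-1/2}$ is therefore allowed. In this setting the affinity bounds of \cite{HB,LHTB,SC,PCS,WLSB} all tend to zero. If $K$, $\rho$ and $\bar K$ are bounded and $q=\lceil\Lambda^2\rceil$, the condition becomes
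\begin{equation}\label{eq:bounded}
\frac{1-\kappa^2}{1+\nu}\gtrsim\frac{\log\log N}{\log N}.
\end{equation}
The subspaces may then share all but a vanishing fraction of their dimensions.

\emph{Noise and sample size.} For fixed $\kappa<1$, condition \eqref{eq:bounded} allows $\nu$ of order $\log N/\log\log N$. The earlier guarantee allowed order $1/\log N$ and concluded only NFC. Theorem~\ref{thm:main} places no lower bound on $n$ in terms of $d$, so the points of a cluster need not span their subspace. The dimensions $d_k$ may differ by any factor.

\emph{Low dimensions.} For $d\geq2$, condition \eqref{eq:old} implies the hypotheses of Theorem~\ref{thm:nfc}(a), since $12\cdot24\pi>800$. By \cite[Theorem 3]{LHTB}, EKSS-0 has resolution $\Delta_0$ with high probability once $B$ is large enough. We thus recover \cite[Theorem 5]{LHTB} with $800$ in place of $12(24\pi)^{d_{\max}-1}$.

\emph{Scope of the converse.} Parts (a) and (b) of Theorem~\ref{thm:sharp} apply to EKSS-0 whenever \eqref{eq:B} holds. Part (c) applies to TSC and to the limit $B=\infty$ of EKSS-0. All three parts concern sparse graphs, with $q=N^{o(1)}$. They do not limit methods that use the data in other ways.

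\section{Conclusion}\label{sec:conc}

We have shown that EKSS-0, with a polynomial ensemble, clusters exactly up to squared effective affinity $\log n/\log N$, and that sparse thresholding cannot in general go further. On noiseless data, an analysis through NFC can reach only half of this value.

Several questions remain. Like the analysis in \cite{LHTB}, ours does not cover KSS iterations after the first assignment. We have not proved that $d^2\log N$ base clusterings are necessary. We also do not know the threshold for correct clustering when $d\ll\log^3N$.

\appendices
\section{Proofs of Theoretical Results}

\subsection{Standard Facts}

Besides the scalar Chernoff and Bernstein inequalities \cite{BLM}, we use the following.

\begin{itemize}
\item[(F1)] \emph{Gaussian chaos} \cite[Chapter 6]{V}. For independent standard Gaussian vectors $g,g'$ and a fixed matrix $M$, each of $|g^TMg-\tr M|$ and $|g^TMg'|$ is $O(\|M\|_F\sqrt L+\|M\|L)$ with probability at least $1-N^{-20}$.
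\item[(F2)] \emph{Matrix Chernoff} \cite{T}. For independent $m\times m$ matrices with $0\preceq Y_j\preceq bI$,
\[
\Prob\Big\{\Big\|\sum_jY_j\Big\|\geq2\Big\|\sum_j\E Y_j\Big\|+bt\Big\}\leq me^{-t}.
\]
\item[(F3)] \emph{Tails.} Let $\Psi(u)=\Prob\{\chi_1^2\geq u\}$. Then $\Psi(u)\leq e^{-u/2}$, and $\Psi(u)\sim\sqrt{2/(\pi u)}\,e^{-u/2}$ as $u\to\infty$. If $\xi$ is a coordinate of a uniform point of $\Sp^{m-1}$, $N\to\infty$ and $m/L\to\infty$, then for fixed $b>0$,
\begin{equation}\label{eq:tail}
\Prob\{m\xi^2\geq2bL\}=N^{-b+o(1)}.
\end{equation}
Indeed $\xi=g_1/\|g\|$ in law, and $\|g\|^2/m$ leaves any fixed neighborhood of $1$ with probability $e^{-\Omega(m)}$.
\item[(F4)] \emph{Spherical isoperimetry} \cite{Led}. Among subsets of a sphere with a given measure, caps have the smallest $t$-neighborhood for every $t>0$.
\item[(F5)] \emph{Funk--Hecke and Laplace formulas} \cite{AH}. Let $Y$ be a spherical harmonic of degree $m$ on $\Sp^{D-1}$, and let $y$ be uniform subject to $\ip xy=s$. Then $\E Y(y)=\mathcal G_m(s)Y(x)$, where
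\[
\mathcal G_m(s)=\E\big(s+\mathrm i\sqrt{1-s^2}\,\xi\big)^m
\]
and $\xi$ is a coordinate of a uniform point of $\Sp^{D-2}$.
\end{itemize}

\subsection{Comparison with Gaussian Data}

For $i\in I_k$, write $a_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian. Put
\[
y_i=\frac{U_kg_i}{\sqrt{d_k}},\qquad z_i=\frac{y_i+e_i}{\sqrt{1+\sigma^2}},\qquad G_{ij}=\ip{z_i}{z_j}^2 .
\]
The $z_i$ are independent centered Gaussian vectors with covariances
\[
\Sigma_k=\frac{U_kU_k^T/d_k+\sigma^2I/D}{1+\sigma^2}.
\]
With $\omega=(2\sigma^2+\sigma^4)/D$, define
\[
v_k=\tr\Sigma_k^2=\frac{1/d_k+\omega}{(1+\sigma^2)^2},\qquad v_{kl}=v_k\wedge v_l .
\]
Then $v\leq v_k\leq1/d$. We have
\begin{align*}
(1+\sigma^2)^2\tr\Sigma_k\Sigma_l&=\frac{\|U_k^TU_l\|_F^2}{d_kd_l}+\omega\leq\frac{\kappa^2}{d_k\vee d_l}+\omega\qquad(k\neq l),\\
(1+\sigma^2)^2\|\Sigma_k\|\|\Sigma_l\|&=\Big(\frac1{d_k}+\frac{\sigma^2}D\Big)\Big(\frac1{d_l}+\frac{\sigma^2}D\Big)\leq\frac1d\Big(\frac1{d_k\vee d_l}+\omega\Big).
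\end{align*}
Since $(\kappa^2+t)/(1+t)$ is nondecreasing in $t$, it follows that
\begin{equation}\label{eq:cov}
\tr\Sigma_k\Sigma_l\leq\kappa_\sigma^2v_{kl}\quad(k\neq l),\qquad \|\Sigma_k\|\|\Sigma_l\|\leq v_{kl}/d\quad(\text{all }k,l).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $d\geq CL^3$. For some $\delta=O(\sqrt{L/d})$, the following hold with probability at least $1-N^{-5}$, for all $k,l$ and all $i\in I_k$.
\begin{enumerate}
\item[(a)] $|z_i^T\Sigma_lz_i-\tr\Sigma_k\Sigma_l|\leq\delta v_{kl}$.
\item[(b)] $|z_i^T\Sigma_kz_j|\leq\delta v_k$ for $j\in I_k\setminus\{i\}$.
\item[(c)] $c_{ij}^2=O(L/d)$ and $|c_{ij}^2-G_{ij}|\leq\delta Lv_{kl}$ for $j\in I_l\setminus\{i\}$.
\item[(d)] If $A$ has resolution $v$, $j,j'\neq i$ and $G_{ij}\geq G_{ij'}+2v_k$, then $A_{ij}>A_{ij'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, the matrix $M=\Sigma_k^{1/2}\Sigma_l\Sigma_k^{1/2}$ satisfies $\|M\|\leq v_{kl}/d$ and $\|M\|_F^2\leq\|M\|\tr M\leq v_{kl}^2/d$. Thus (F1) gives (a), and with $l=k$ it gives (b).

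For (c), expand $\ip{z_i}{z_j}$ into the four inner products of $y_i$ or $e_i$ with $y_j$ or $e_j$, each divided by $1+\sigma^2$. Each is an inner product of independent Gaussian vectors with covariances dominated by $\Sigma_k$ and $\Sigma_l$. It therefore has the form $g^TMg'$ with $\|M\|_F^2\leq v_{kl}$ and $\|M\|^2\leq v_{kl}/d$, and it is $O(\sqrt{v_{kl}L})$ by (F1).

Next, $x_i=r_iy_i+e_i$ with $r_i=\sqrt{d_k}/\|g_i\|$. By (F1) and the Gaussian tail bound, both $r_i$ and
\[
\frac{\|x_i\|^2}{1+\sigma^2}=\frac{1+2\ip{U_ka_i}{e_i}+\|e_i\|^2}{1+\sigma^2}
\]
equal $1+O(\sqrt{L/d})$. Hence $|c_{ij}-\sqrt{G_{ij}}|=O(\sqrt{L/d}\,\sqrt{v_{kl}L})$, which gives (c).

A union bound over $O(N^2)$ events gives the stated probability. Finally, $\delta L\leq1/2$ for large $C$. Under the hypothesis of (d), part (c) then gives $c_{ij}^2-c_{ij'}^2\geq v_k\geq v$.
\end{proof}

We call $z_i$ \emph{typical} if it satisfies (a) for all $l$. Given $z_i$, the variables $\ip{z_i}{z_j}$ with $j\neq i$ are independent centered Gaussians, with variance $z_i^T\Sigma_lz_i$ for $j\in I_l$.

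\subsection{Spectral Clustering with False Connections}

The next lemma is deterministic. Its hypotheses, a gap within each cluster and little weight between clusters, follow \cite{NJW}. We need a conclusion for every row, with no loss of a power of $K$.

\begin{lemma}\label{lem:spec}
Let $W$ be symmetric and nonnegative, with degrees $\deg_i=\sum_jW_{ij}>0$ and volumes $\vol_k=\sum_{i\in I_k}\deg_i$. Let $\gamma\in(0,1]$, and suppose that
\begin{enumerate}
\item[(i)] $\sum_{j\notin I_k}W_{ij}\leq\varepsilon\deg_i$ for all $k$ and $i\in I_k$;
\item[(ii)] $\sum_{\{i,j\}\subset I_k}W_{ij}(g_i-g_j)^2\geq\gamma\min_{c\in\R}\sum_{i\in I_k}\deg_i(g_i-c)^2$ for all $k$ and $g\in\R^{I_k}$;
\item[(iii)] $\vol_k\leq R\vol_l$ and $\vol_k\leq N^2\deg_i$ for all $k,l,i$.
\end{enumerate}
There is an absolute $c_0>0$ such that Step 4, applied to $W$, is correct whenever $N\geq1/c_0$ and $\varepsilon\sqrt R\,L\leq c_0\gamma$.
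\end{lemma}

\begin{proof}
By (iii) we may assume $R\leq N^2$. Obtain $W_0$ from $W$ by moving the between-cluster weight of each row to its diagonal entry. This preserves the degrees. Put
\[
M=\tfrac12(I+\mathcal D^{-1}W),\qquad M_0=\tfrac12(I+\mathcal D^{-1}W_0).
\]
Both matrices are stochastic, and both are self-adjoint for the inner product $\sum_i\deg_ig_ig_i'$, which we use in this proof. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each cluster. Write $\|\cdot\|_\infty$ for the largest absolute row sum.

The difference $M_0-M$ is $\frac12\mathcal D^{-1}$ times the Laplacian of the between-cluster edges. It is thus positive semidefinite, and $\|M_0-M\|_\infty\leq\varepsilon$ by (i). The matrix $M_0$ is the identity on the range of $\Pi$. By (ii), its other eigenvalues lie in $[0,1-\gamma/2]$.

Let $V\in\R^{N\times K}$ hold orthonormal leading eigenvectors of $M$, so that $MV=V\Theta$ with $\Theta$ diagonal. Weyl's inequality puts the diagonal of $\Theta$ in $[1-\varepsilon,1]$. Step 4 uses $\mathcal D^{1/2}V$, whose normalized rows are those of $V$.

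\emph{Cluster means are nearly orthogonal.} A unit vector $g$ in the span of $V$ satisfies
\[
1-\varepsilon\leq\ip g{Mg}\leq\ip g{M_0g}\leq1-\tfrac\gamma2\|g-\Pi g\|^2 .
\]
Let $\Omega$ be the $K\times K$ matrix whose row $\Omega_k$ is $\sqrt{\vol_k}$ times the common row of $\Pi V$ on $I_k$. Then $\Omega^T\Omega$ is the Gram matrix of $\Pi V$, so its eigenvalues lie in $[1-2\varepsilon/\gamma,1]$. Since $\Omega$ is square, the same holds for $\Omega\Omega^T$. In particular $\|\Omega_k\|\leq1$, and the rows of $\Omega$ are orthonormal up to errors of $2\varepsilon/\gamma$ in their inner products.

\emph{Every row is close to its cluster mean.} Let $t=\lceil8L/\gamma\rceil$. Applying the spectral bound within each cluster gives
\[
\|M_0^t-\Pi\|_\infty\leq\max_{k,\,i\in I_k}\sqrt{\vol_k/\deg_i}\;e^{-\gamma t/2}\leq N^{-3}.
\]
Telescoping gives $\|M^t-M_0^t\|_\infty\leq t\varepsilon$. Let $\|\cdot\|_{2,\infty}$ denote the largest Euclidean row norm. The identity
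\[
V-\Pi V=V(I-\Theta^t)+(M^t-M_0^t)V+(M_0^t-\Pi)V
\]
now yields $\|V-\Pi V\|_{2,\infty}\leq\eta\|V\|_{2,\infty}$, where $\eta=2t\varepsilon+N^{-3}\leq1/2$. Hence
\[
\|V\|_{2,\infty}\leq2\|\Pi V\|_{2,\infty}\leq2\big(\min_l\vol_l\big)^{-1/2},
\]
and for $i\in I_k$,
\[
\big\|\sqrt{\vol_k}\,V_i-\Omega_k\big\|\leq2\eta\sqrt R=O(c_0).
\]

For small $c_0$, two normalized rows are therefore within distance $1/10$ if they come from the same cluster, and at distance at least $1$ otherwise. Farthest-first seeding picks one row from each cluster. The first assignment is correct, and Lloyd's iterations do not change it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We verify the hypotheses of Lemma~\ref{lem:spec} for $W=\bar A$. In this proof, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in all other parameters. Thus $\delta L$, $L/\Lambda$, $L/q$, $q/N_k$ and $1/N$ are all $o(1)$.

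We use the event of Lemma~\ref{lem:gauss} and $O(N)$ further events. Each further event has conditional failure probability at most $N^{-10}$, given vectors that satisfy the relevant parts of that lemma. The total failure probability is thus at most $1/N$. None of the events involves $A$.

\textbf{Counts within a cluster.} Define $u_k$ by $\Psi(u_k)=q/N_k$. Then $u_k\leq2L$ and $1/u_k=o(1)$. For $i\in I_k$ and $b\in\{\pm2,\pm4\}$, let
\[
n_i(b)=\#\{j\in I_k\setminus\{i\}:G_{ij}\geq v_k(u_k+b)\}.
\]
Given a typical $z_i$, each $j$ is counted independently with probability
\begin{equation}\label{eq:p}
\Psi\big(u_k+b+O(\delta L)\big)=(1+o(1))\,e^{-b/2}q/N_k,
\end{equation}
by (F3). Chernoff's inequality gives $n_i(b)=(1+o(1))e^{-b/2}q$.

\textbf{Counts between clusters.} Let $u_*=\min_ku_k$, so that $\Psi(u_*)=q/n$. For $i\in I_k$, let
\[
m_i=\sum_{l\neq k}\#\{j\in I_l:G_{ij}\geq v_{kl}(u_*-4)\}.
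\]
By (F3), $e^{u_*/2}\gtrsim n/(q\sqrt L)$. Hence $u_*/2\geq\log(n/(q\Lambda))+3$ for large $C$. Together with \eqref{eq:cond} and $q\geq\Lambda$, this gives
\[
(\kappa_\sigma^2+\delta)\log\frac{N\Lambda}q\leq\log\frac n{q\Lambda}+\delta L\leq\frac{u_*-4}2 .
\]
Given a typical $z_i$, the variance of $\ip{z_i}{z_j}$ for $j\in I_l$ is at most $(\kappa_\sigma^2+\delta)v_{kl}$, by \eqref{eq:cov}. So $j$ is counted with probability at most
\[
\exp\Big(-\frac{u_*-4}{2(\kappa_\sigma^2+\delta)}\Big)\leq\frac q{N\Lambda}.
\]
Since $q/\Lambda\geq\Lambda\geq CL$, Chernoff's inequality gives $m_i\leq2q/\Lambda$.

\textbf{Entries that are kept.} Fix $i\in I_k$ and $j\neq i$. Since $n_i(-2)\geq q$, Lemma~\ref{lem:gauss}(d) shows that
\begin{equation}\label{eq:upper}
\text{row $i$ keeps $j$}\quad\Longrightarrow\quad G_{ij}\geq v_k(u_k-4).
\end{equation}
Conversely, suppose that $G_{ij}\geq v_k(u_k+4)$. By the same lemma, every $j'\neq i$ with $A_{ij'}\geq A_{ij}$ has $G_{ij'}\geq v_k(u_k+2)$. There are at most $n_i(2)+m_i\leq q/2$ such indices. Therefore
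\begin{equation}\label{eq:lower}
G_{ij}\geq v_k(u_k+4)\quad\Longrightarrow\quad\text{row $i$ keeps $j$}.
\end{equation}

Apply \eqref{eq:upper} at both ends of each edge. It shows that $i$ has at most $n_i(-4)$ neighbors in its own cluster and at most $m_i$ outside it. Also, row $i$ contributes $q$ entries of size at least $w/2$ to $\bar A$. Since $e^2<8$,
\begin{equation}\label{eq:deg}
wq/2\leq\deg_i\leq8q .
\end{equation}
Thus (i) holds with $\varepsilon=4/(w\Lambda)$. Since $16/w\leq\Lambda\leq N$, (iii) holds with $R=16\rho/w$.

\textbf{Expansion.} Fix $k$. Split $I_k$ into fixed halves $J$ and $J'$, whose sizes differ by at most one. Define
\[
H_{ij}=\mathbf 1\{G_{ij}\geq v_k(u_k+4)\}\quad(i\in J,\ j\in J'),\qquad p=e^{-2}q/N_k\geq1/N .
\]
By \eqref{eq:p} and Chernoff's inequality, every row sum and column sum of $H$ is $(1+o(1))q/(2e^2)$. These sums therefore lie in $[q/16,q/2]$.

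Condition on $(z_i)_{i\in J}$ satisfying parts (a) and (b) of Lemma~\ref{lem:gauss}. The vectors $h_j=H_{\cdot j}-p\mathbf 1$, $j\in J'$, are then independent and identically distributed. For distinct $i,i'\in J$, the pair $(\ip{z_i}{z_j},\ip{z_{i'}}{z_j})$ is Gaussian with correlation $r=O(\delta)$. After standardization, the ratio of its density to the product of its marginal densities is
\[
(1-r^2)^{-1/2}\exp\Big(\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}\Big).
\]
On the square $x^2,y^2\leq10L$, this ratio is $1+O(\delta L)$. The complement of the square has probability at most $2N^{-5}=o(p^2)$ under either law. Hence $\E H_{ij}H_{i'j}=(1+o(1))p^2$.

It follows that $\E h_jh_j^T$ has diagonal entries at most $2p$ and off-diagonal entries $o(p^2)$. Bounding the norm by row sums,
\[
\Big\|\sum_{j\in J'}\E h_jh_j^T\Big\|\leq N_k\big(2p+o(N_kp^2)\big)=o(q^2).
\]
Apply (F2) to $Y_j=h_jh_j^T\mathbf 1\{\|h_j\|^2\leq q\}$ with $t=11L$. This gives $\|\sum_jY_j\|\leq o(q^2)+11qL=o(q^2)$. The bound on column sums gives $\|h_j\|^2\leq q/2+N_kp^2\leq q$, so the truncation has no effect. Therefore
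\[
\|H-p\mathbf 1\mathbf 1^T\|=o(q).
\]

Let $g\in\R^{I_k}$, and subtract a constant so that $\sum_{i\in J}g_i=0$. Then $g_J^THg_{J'}=g_J^T(H-p\mathbf 1\mathbf 1^T)g_{J'}$, so
\[
\sum_{i\in J,\,j\in J'}H_{ij}(g_i-g_j)^2\geq\Big(\frac q{16}-o(q)\Big)\sum_ig_i^2\geq\frac q{20}\sum_ig_i^2 .
\]
By \eqref{eq:lower}, a pair with $H_{ij}=1$ is kept in both rows, so $\bar A_{ij}\geq wH_{ij}$. With \eqref{eq:deg}, this proves (ii) for $\gamma=w/160$.

Finally,
\[
\frac{\varepsilon\sqrt R\,L}\gamma=\frac{2560\sqrt\rho\,L}{w^{5/2}\Lambda}\leq\frac{2560}C,
\]
so Lemma~\ref{lem:spec} applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nfc}}

The bounds on $q$ give $N_k>4800\log N_k$, so every $N_k$ exceeds $5\cdot10^4$.

\textbf{Inner products between clusters.} For $a$ uniform on $\Sp^{m-1}$ and $g$ standard Gaussian, comparing even moments gives $\E e^{\sqrt m\ip ab}\leq\E e^{\ip gb}$ for every vector $b$. Let $i\in I_k$ and $j\in I_l$ with $k\neq l$, and let $M=U_k^TU_l$ have singular values $\tau_r$. Using the comparison twice, for $0\leq t<1/\|M\|$,
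\[
\E e^{t\sqrt{d_kd_l}\,a_i^TMa_j}\leq\E e^{tg^TMg'}=\prod_r(1-t^2\tau_r^2)^{-1/2}\leq\exp\frac{t^2\|M\|_F^2}{2(1-t\|M\|)} .
\]
The sub-gamma tail bound \cite[Section 2.4]{BLM} gives
\[
\sqrt{d_kd_l}\,c_{ij}\leq\|M\|_F\sqrt{2h}+\|M\|h
\]
with probability at least $1-2e^{-h}$. Now $\|M\|_F\leq\kappa\sqrt{d_l}$ and $\|M\|\leq\min\{\|M\|_F,1\}$. So by \eqref{eq:nfc}, with probability at least $1-N^2e^{-h}$,
\[
c_{ij}\leq s_k(3)\qquad\text{for all $k$, $i\in I_k$ and $j\notin I_k$.}
\]

\textbf{Entries that are kept.} Fix $k$ and write $m=N_k$. For $i\in I_k$, the number of other $j\in I_k$ with $c_{ij}\geq s_k(b)$ is $\operatorname{Bin}(m-1,bq/m)$. By Chernoff's inequality, except with probability $2me^{-q/10}$, this number is at least $q$ for $b=2$ and at most $q-1$ for $b=1/2$, for every $i$.

By the definition of $\Delta_0$, the first bound gives NFC. The second shows that every pair in $I_k$ with $c_{ij}\geq s_k(1/4)$ is kept. Such a pair has positive weight, since it strictly outranks the between-cluster entries.

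\textbf{Connectivity} (compare \cite[Section 4]{Hu}). Let $|\cdot|$ denote normalized measure on $\Sp^{d_k-1}$, and put $p=q/(8m)\leq1/48$. Let $r$ and $r'$ be the angular radii of caps of measure $p$ and $p/2$. By the previous step, points within angle $r$ are adjacent.

Call the first $\lceil m/2\rceil$ points the \emph{base}. The set not covered by their $r'$-caps has expected measure at most $e^{-pm/4}$. By Markov's inequality its measure is at most $p/4$, except with probability $me^{-q/32}$. Condition on a base with this property.

Split the base into any two nonempty parts. Let $E,E'$ be the unions of their $r'$-caps, with $|E|\leq|E'|$, and let $E_+,E_+'$ be the unions of their $r$-caps. We claim that
\begin{equation}\label{eq:bridge}
|E_+\cap E_+'|\geq p/4 .
\end{equation}
If $|E|\geq1-p$, then $|E\cap E'|\geq1-2p$, which is enough. Otherwise, a cap of measure $|E|$ has radius in $[r',\pi-r]$. The derivative of cap measure at radius $t$ is proportional to $\sin^{d_k-2}t$, which is symmetric and unimodal about $\pi/2$. Enlarging this cap by $r-r'$ therefore adds at least as much measure as enlarging a cap of radius $r'$, namely $p/2$. By (F4), $|E_+|\geq|E|+p/2$. Since $|E|+|E'|\geq1-p/4$, the claim follows.

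Reveal the remaining points one at a time. Start with each base point in its own group, and merge all groups adjacent to the new point. Let $S$ be the number of groups. While $S\geq2$, \eqref{eq:bridge} shows that each group takes part in a merger with probability at least $p/4$. Merging $j\geq2$ groups lowers $S$ by $j-1\geq j/2$. The expected decrease is thus at least $pS/8$.

After at least $m/3$ steps,
\[
\E(S-1)\leq me^{-pm/24}=me^{-q/192}.
\]
Also, every remaining point is adjacent to the base, except with probability $me^{-q/16}$.

The failure probabilities for cluster $k$ sum to at most $5me^{-q/192}$. This is at most $m^{-2}$, and at most $N^{-2}$ if $q\geq800L$. Outside these events, the components of $\bar A$ are exactly the clusters. The normalized rows in Step 4 then take $K$ orthonormal values, one per cluster, so the output is correct.

\textbf{The two cases.} In case (a), $L\geq6$, so the left side of \eqref{eq:nfc} is at most $\kappa(\sqrt{6L}+3L)\leq4/7$. Since $3q/N_k<1/2$, the number $\sqrt{d_k}\,s_k(3)$ exceeds the median of $\sqrt{d_k}|\ip a{a'}|$. This median is $1$ for $d_k=2$. For $d_k\geq3$, the density of $\sqrt{d_k}\ip a{a'}$ is at most $1/\sqrt{2\pi}$, so the median is at least $\sqrt{2\pi}/4>4/7$.

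In case (b), the left side of \eqref{eq:nfc} is $(2\kappa+o(1))\sqrt L$. By \eqref{eq:tail}, the right side is at least $(\sqrt{2\beta}-o(1))\sqrt L$, which is larger. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}

Here $o(1)$ refers to $N\to\infty$. Each point has at least $N/2$ points outside its cluster.

\textbf{(a)} Fix $b$ with $\beta<b<\lim\kappa_\sigma^2$. Here all $v_k$ equal $v$, and $\tr\Sigma_k\Sigma_l=\kappa_\sigma^2v$ for $k\neq l$. Given a typical $z_i$, each $j$ outside its cluster satisfies $G_{ij}\geq v(2bL+2)$ independently, with probability $N^{-b/\kappa_\sigma^2+o(1)}$. So with probability $1-o(1)$, every row has $N^{\Omega(1)}>q$ such entries. By Lemma~\ref{lem:gauss}(d), every edge of $\bar A$ then has $G_{ij}\geq2bLv$.

A typical $z_i$ has such a partner in its own cluster with probability at most $nN^{-b+o(1)}=o(1)$. Markov's inequality finishes the proof.

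\textbf{(b)} In the isoclinic arrangement, $c_{ij}=|\ip{a_i}{a_j}|$ within clusters and $c_{ij}=\kappa|\ip{a_i}{a_j}|$ between them. Fix $\beta<b<b'<2\kappa^2$.

By \eqref{eq:tail}, a given point has $r$ or more partners in its own cluster with $dc_{ij}^2\geq2bL$ with probability at most $(nN^{-b+o(1)})^r$. For a large constant $r$, with probability $1-o(1)$ no point has that many.

There are at least $N^2/4$ between-cluster pairs. Each satisfies $dc_{ij}^2\geq2b'L$ with probability $N^{-b'/\kappa^2+o(1)}$, so the expected number of such pairs tends to infinity. By rotation invariance these events are pairwise independent. Chebyshev's inequality therefore gives such a pair $(i,j)$ with probability $1-o(1)$.

Since $v=1/d$, fewer than $r$ off-diagonal entries of row $i$ from its own cluster are as large as $A_{ij}$. The row keeps at least $q-1\geq r$ off-diagonal entries, so it keeps a false one.

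\textbf{(c)} For $d\geq N$, the off-diagonal entries of the Gram matrix $\Gamma$ of $a_1,\dots,a_N$ have density proportional to $(\det\Gamma)^{(d-N-1)/2}$ \cite[Section 5.1]{M}. Fix $N$, scale these entries by $\sqrt d$, and let $d\to\infty$. The unnormalized density converges locally uniformly to $\exp(-\frac12\sum_{i<j}t_{ij}^2)$. The laws are tight, since each scaled entry has variance one. Hence they converge in total variation to the law of independent standard Gaussians. (See \cite{BDER} for quantitative results of this kind.)

Take $d$ so large that this distance is at most $1/N$. Up to this error, the variables $dc_{ij}^2$ are independent, with law $\chi_1^2$ within clusters and $\kappa^2\chi_1^2$ between them.

Fix $\beta<b<\kappa^2$, and define the censored array
\[
Y_{ij}=dc_{ij}^2\,\mathbf 1\{dc_{ij}^2\geq2bL\}\qquad(i\neq j).
\]
By \eqref{eq:tail} and Chernoff's inequality, with probability $1-o(1)$ each row of $Y$ has more than $q$ nonzero entries. On this event $\bar A$ is a fixed function of $Y$. It is thus enough to consider an estimator $\hat{\mathcal C}$ based on $Y$.

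Call two partitions \emph{adjacent} if one arises from the other by exchanging two points of different clusters. An exchange alters the law of at most $4n$ of the independent variables. Under either law, each of these survives censoring with probability at most $N^{-b}$. The laws of $Y$ under adjacent partitions $\mathcal C,\mathcal C'$ are therefore within $2/N+4nN^{-b}=o(1)$ in total variation. Hence
\[
\Prob_{\mathcal C}\{\hat{\mathcal C}=\mathcal C\}\leq\Prob_{\mathcal C'}\{\hat{\mathcal C}=\mathcal C\}+o(1).
\]
Every partition has the same number $J$ of adjacent partitions, and $J\to\infty$. For fixed $\mathcal C'$, the probabilities on the right sum to at most one over $\mathcal C$. Averaging over adjacent pairs bounds the success probability by $1/J+o(1)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:f}}

\textbf{One candidate.} Let $Q$ be a uniformly random orthogonal projection of rank $\bar d$. For a unit vector $x$, the variable $x^TQx$ has the Beta law in the statement. Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials of this law. We claim that, for unit vectors with $\ip xy=s$,
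\begin{equation}\label{eq:diag}
\E\,\phi_m(x^TQx)\,\phi_{m'}(y^TQy)=\mathbf 1\{m=m'\}\,\mathcal G_{2m}(s).
\end{equation}

To see this, fix $Q$ and rotate the pair $(x,y)$ uniformly instead. The function $x\mapsto\phi_m(x^TQx)$ is a polynomial of degree $2m$, invariant under the stabilizer $O(\bar d)\times O(D-\bar d)$ of $Q$. Averaging a polynomial of degree below $2m$ over this group gives, on the sphere, a polynomial in $x^TQx$ of degree below $m$. So $\phi_m(x^TQx)$ is orthogonal to all polynomials of degree below $2m$. It is therefore a spherical harmonic of degree $2m$, and (F5) gives \eqref{eq:diag}.

\textbf{Expansion of $f$.} Let $F_j$ be the indicator that the $j$th of the $\bar K$ squared projection lengths is the largest. Ties have probability zero. Expand $F_j$ in the product basis $\prod_a\phi_{m_a}$, with coefficients $\hat F_j(\mathbf m)$. The candidates are independent, so \eqref{eq:diag} gives
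\[
f(s)=\sum_{\mathbf m}w_{\mathbf m}T_{\mathbf m}(s),\qquad
w_{\mathbf m}=\sum_j\hat F_j(\mathbf m)^2,\qquad
T_{\mathbf m}=\prod_{a=1}^{\bar K}\mathcal G_{2m_a}.
\]
The weights sum to one by Parseval's identity, and $w_{\mathbf 0}=1/\bar K$.

Write $\zeta=s+\mathrm i\sqrt{1-s^2}\,\xi$ as in (F5), so that $|\zeta|\leq1$. For $\mathbf m\neq\mathbf 0$ we have $|T_{\mathbf m}(s)|\leq\E|\zeta|^2\leq s^2+1/(D-1)$. This proves the first inequality.

\textbf{Terms with $\sum_am_a=1$.} These have $T_{\mathbf m}(s)=\mathcal G_2(s)=(Ds^2-1)/(D-1)$. Let $X_1,\dots,X_{\bar K}$ be the standardized Beta variables. By symmetry and $\sum_jF_j=1$,
\[
\E F_jX_j=\frac\mu{\bar K},\qquad \E F_jX_a=-\frac\mu{\bar K(\bar K-1)}\quad(a\neq j).
\]
The total weight of these terms is thus $\mu^2/(\bar K-1)$. They contribute exactly $\lambda(s^2-s'^2)$ to $f(s)-f(s')$.

The kurtosis of $\operatorname{Beta}(a,b)$ is
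\[
3+\frac{6\big[(a-b)^2(a+b+1)-ab(a+b+2)\big]}{ab(a+b+2)(a+b+3)}\leq3+\frac6{a\wedge b}.
\]
Here $a\wedge b\geq1/2$, so $\E X_1^4\leq15$. Jensen's and H\"older's inequalities give
\[
\mu\geq\tfrac12\E|X_1-X_2|\geq\tfrac12\E|X_1|\geq\tfrac12(\E X_1^4)^{-1/2}.
\]
Hence $\mu^2\geq1/60$, which gives the bound on $\lambda$.

\textbf{Higher terms.} Let $M=2\sum_am_a\geq4$. Then $T_{\mathbf m}$ is the expectation of a product of $M$ factors, each distributed as $\zeta$. For $s\leq1/2$, the first two derivatives of $\zeta$ in $s$ have modulus at most $2$. The product rule and H\"older's inequality give
\[
|T_{\mathbf m}''(s)|\leq4M^2\,\E|\zeta|^{M-2}.
\]
For $0\leq t<1$ we have $\sup_{M\geq4}M^2t^{M-4}=O((1-t^2)^{-2})$. Also $1-|\zeta|^2=(1-s^2)(1-\xi^2)$. Therefore
\[
|T_{\mathbf m}''(s)|=O\Big(\E\frac{s^2+\xi^2}{(1-\xi^2)^2}\Big)=O\Big(s^2+\frac1D\Big),
\]
where the last step uses $\xi^2\sim\operatorname{Beta}(\frac12,\frac{D-2}2)$ and $D\geq10$. The implied constant does not depend on $\mathbf m$.

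Since $T_{\mathbf m}$ is even, $T_{\mathbf m}'(0)=0$. Integrating twice gives
\[
|T_{\mathbf m}(s)-T_{\mathbf m}(s')|\leq C_0(s^2+1/D)(s^2-s'^2).
\]
Summing against the weights proves the second inequality. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:res} and~\ref{thm:main}}

Condition on data for which all $c_{ij}^2=O(L/d)$, $i\neq j$, as in Lemma~\ref{lem:gauss}(c). Since $D\geq d\geq C\bar KL$, Lemma~\ref{lem:f} shows that, for $s'\leq s$ in this range,
\[
\frac1{2\bar K}\leq f(s)\leq\frac2{\bar K},\qquad f(s)-f(s')\geq\frac{s^2-s'^2}{120\bar K}.
\]
The assignments in Step 1 do not depend on the lengths of the points, so $BA_{ij}\sim\operatorname{Bin}(B,f(c_{ij}))$. Put $\tau=v/(250\bar K)$. By Bernstein's inequality and \eqref{eq:B},
\[
\Prob\{|A_{ij}-f(c_{ij})|>\tau\}\leq2\exp\big(-\Omega(Bv^2/\bar K)\big)\leq N^{-10}.
\]
Take a union bound over all pairs. Then $A_{ij}\geq1/(4\bar K)$ for all $i,j$. Moreover, $c_{ij}^2\geq c_{ij'}^2+v$ implies
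\[
A_{ij}-A_{ij'}\geq\frac v{120\bar K}-2\tau>0 .
\]
This proves Theorem~\ref{thm:res}.

Since $v^{-1}\leq(1+\sigma^2)^2d_{\max}$, the hypotheses of Theorem~\ref{thm:main} imply \eqref{eq:B}. After enlarging $C$, they also imply those of Theorem~\ref{thm:general} with $w=1/(4\bar K)$. Combining the two theorems proves Theorem~\ref{thm:main}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HB} R. Heckel and H. B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{LHTB} J. Lipor, D. Hong, Y. S. Tan, and L. Balzano, ``Subspace clustering using ensembles of $K$-subspaces,'' \emph{Information and Inference}, vol. 10, 2021. Theorem numbers follow arXiv:1709.04744.
\bibitem{BM} P. S. Bradley and O. L. Mangasarian, ``$k$-plane clustering,'' \emph{J. Global Optim.}, vol. 16, 2000.
\bibitem{SC} M. Soltanolkotabi and E. J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, vol. 40, 2012.
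\bibitem{PCS} D. Park, C. Caramanis, and S. Sanghavi, ``Greedy subspace clustering,'' in \emph{Proc. NIPS}, 2014. arXiv:1410.8864.
\bibitem{WLSB} P. Wang, H. Liu, A. M.-C. So, and L. Balzano, ``Convergence and recovery guarantees of the $K$-subspaces method for subspace clustering,'' in \emph{Proc. ICML}, 2022. arXiv:2206.05553.
\bibitem{VMS} R. Vidal, Y. Ma, and S. Sastry, ``Generalized principal component analysis (GPCA),'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 27, 2005.
\bibitem{LWB} H. Liu, P. Wang, and L. Balzano, ``A concentration inequality for the covariance matrix of an arbitrary subset of random vectors,'' arXiv:2606.24766, 2026.
\bibitem{LG} G. Li and Y. Gu, ``Theory of spectral method for union of subspaces-based random geometry graph,'' in \emph{Proc. ICML}, 2021. arXiv:1907.10906.
\bibitem{Hu} W. Hu, ``Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs,'' arXiv:2611.30377, 2026.
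\bibitem{FJ} A. L. N. Fred and A. K. Jain, ``Combining multiple clusterings using evidence accumulation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 27, 2005.
\bibitem{Gen} ``Generalization performance of ensemble clustering: From theory to algorithm,'' arXiv:2506.02053, 2025.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{NJW} A. Y. Ng, M. I. Jordan, and Y. Weiss, ``On spectral clustering: Analysis and an algorithm,'' in \emph{Proc. NIPS}, 2001.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{T} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
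\bibitem{AH} K. Atkinson and W. Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere}. Springer, 2012.
\bibitem{M} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan, and M. Z. R\'acz, ``Testing for high-dimensional geometry in random graphs,'' \emph{Random Structures \& Algorithms}, vol. 49, 2016.
\end{thebibliography}

\end{document}
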